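# Geometric Classification of Regression Experiments on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point θ is drawn from an ℓ-dimensional manifold, and a response is drawn from a parametric model at an unknown parameter ι(θ) of Hölder smoothness β. We ask which geometric quantities of the model determine this experiment up to asymptotic equivalence in the sense of Le Cam. For β > ℓ/2 the answer is the Fisher metric. We show that ℓ/2 is the first of infinitely many sharp thresholds. With t = ℓ/(2β), the second moments of the first j log-likelihood derivatives matter when t ≥ j − 1, and their joint law matters when t − 1/t ≥ j − 1. The first new threshold in t is the golden ratio. For one-parameter models this gives a complete classification at every smoothness, together with the exact exponent of the Le Cam distance for β ≤ ℓ/2. For several parameters the same holds except for one degenerate type of pair, whose threshold we confine to a short interval.

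## 1 Introduction

Let $\Theta\subset\mathbf R^m$ be a compact smooth submanifold of dimension $\ell\ge1$, possibly with boundary. Let $\mathcal M=\{p_\mu(x)=p(x|\mu)\mid\mu\in\mathcal U\}$ be a parametric model, with $\mathcal U\subset\mathbf R^d$ open. We observe $N$ independent pairs

$$\theta_n\sim\pi,\qquad x_n\sim p(\cdot\,|\iota(\theta_n)),\tag{1}$$

where the map $\iota:\Theta\to\mathcal U$ is unknown and has Hölder smoothness $\beta$. We write $P_\iota$ for the law of the sample.

Suzuki (2009) studied the kernel-weighted maximum likelihood estimator in (1) for twice differentiable $\iota$. He expressed its risk through the Fisher metric and a weighted Laplacian, and he expected the geometric interpretation to be lost in a higher order analysis. His model $\mathcal M$ is allowed to be curved, which raises a more basic question: **which geometric quantities of $\mathcal M$ belong to the statistical problem itself, whatever procedure and loss are used?**

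To make this precise, take a second model $\mathcal M'=\{p'_\mu\}$, possibly on another sample space. Primes refer to this model throughout. The Le Cam distance between the two versions of (1) is

$$\Delta_N=\max\Big\{\inf_{\mathsf K}\sup_\iota\|\mathsf KP_\iota-P'_\iota\|,\ \inf_{\mathsf K}\sup_\iota\|\mathsf KP'_\iota-P_\iota\|\Big\}.$$

Here $\mathsf K$ runs over Markov kernels and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The experiments are *asymptotically equivalent* if $\Delta_N\to0$. In that case every decision problem with bounded loss has asymptotically the same attainable risks in both.

We determine when this happens in terms of the *jets* of the log-likelihood. The answer depends on $\beta$ and $\ell$ only through

$$t:=\frac{\ell}{2\beta}.$$

A simple case shows the new phenomenon. In $\mathcal M$, one observes the point of arc length $\mu$ on the unit circle, with standard Gaussian noise in the plane. In $\mathcal M'$, an observed fair coin replaces this circle by either a line or a circle of radius $1/\sqrt2$. The two regression experiments are asymptotically equivalent if and only if

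$$\beta>\frac{\sqrt5-1}{4}\,\ell .$$

The closest earlier results are those of Grama and Nussbaum (1998, 2002). For $d=\ell=1$, an equidistant design and $\beta>1/2$, they proved equivalence with a Gaussian regression determined by the Fisher information. Our result for $\beta>\ell/2$ is the expected extension of theirs, and our main contribution concerns $\beta\le\ell/2$. Gaussian regression has been compared with white noise by Brown and Low (1996), by Reiß (2008) in several dimensions, and by Kroll (2025) on spheres. Brown and Zhang (1998) showed that the classical equivalences fail at $\beta=1/2$. Ray and Schmidt-Hieber (2018) found the order of the distance between density estimation and white noise for $1/2<\beta\le1$. Low and Zhou (2007) obtained an equivalence for all $\beta>0$, between experiments that differ by Poissonization. We know of no earlier classification of regression models for $\beta\le\ell/2$.

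In parametric theory, higher log-likelihood derivatives describe curvature and higher order sufficiency (Efron, 1975; Takeru Suzuki, 1978; Amari, 1985). Our upper bound uses the localization and blocking scheme of Nussbaum (1996) and Grama and Nussbaum (2002). We replace their Hungarian construction by a conditional coupling, built on the martingale embedding method of Eldan, Mikulincer, and Zhai (2020). Our lower bound compares Bayes problems, as do Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The irrational thresholds come from a prior that varies on two scales at once.

Section 2 gives the assumptions and defines the invariants. Section 3 contains the main theorem and its consequences. Sections 4 and 5 prove the upper and lower bounds. The lemmas are proved in Appendix A.

## 2 Preliminaries

Fix $\beta,L>0$ and a compact convex set $K\subset\mathcal U$ with nonempty interior.

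**Assumption 1**

1. *The density $\pi$, taken with respect to the volume element, is continuous and positive.*
2. *The parameter set $\mathcal F$ consists of all maps $\iota:\Theta\to K$ that extend to a map $\mathbf R^m\to\mathbf R^d$ whose derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.*

Define the log-likelihood derivatives and the *$k$-jet* by

$$S_k(\mu;x)=\nabla_\mu^k\log p(x|\mu),\qquad J_k=(S_1,\dots,S_k),$$

with $J_0$ trivial. The law of $J_k$ at $\mu$ means the law of $J_k(\mu;X)$ for $X\sim p_\mu$.

**Assumption 2** *Both models satisfy the following.*

1. *The sample space is standard Borel, and $p(x|\mu)$ is positive and $C^\infty$ in $\mu$.*
2. *On $K$, the model is identifiable and the Fisher metric $g=\mathrm E_\mu[S_1\otimes S_1]$ is positive definite.*
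3. *For all $k,q\ge1$ there is $\eta>0$ such that*
$$\sup_{\mu\in K}\mathrm E_\mu\sup_{|\tilde\mu-\mu|\le\eta}\Big\{|S_k(\tilde\mu;X)|^q+\big(p_{\tilde\mu}(X)/p_\mu(X)\big)^q\Big\}<\infty .$$

The last condition holds, for example, in regular exponential families and their smooth curved subfamilies. It justifies differentiation under the expectation. It also makes the laws and moments of the jets continuous in $\mu$.

**Definition 1** *The **order** $j$ of the pair $(\mathcal M,\mathcal M')$ is the least $k$ for which the laws of $J_k$ and $J'_k$ differ at some $\mu\in K$. If there is no such $k$, then $j=\infty$. A pair of finite order is of*

- ***type I** if $\mathrm E_\mu[J_j\otimes J_j]\ne\mathrm E'_\mu[J'_j\otimes J'_j]$ for some $\mu\in K$;*
- ***type II** if, at every $\mu\in K$, these second moments agree and $\mathrm E_\mu[S_j|J_{j-1}=z]=\mathrm E'_\mu[S'_j|J'_{j-1}=z]$ for almost every $z$;*
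- ***type III** otherwise.*

A change of coordinates on $\mathcal U$ acts on $J_k$ and $J'_k$ by the same invertible triangular linear map. Order and type are therefore geometric notions. The second moments of $J_1$ form the Fisher metric. Those of $J_2$ add the exponential connection and the Gram tensor of Efron's curvature.

**Lemma 1** *Let $j<\infty$. Then $\mathrm E_\mu S_k=\mathrm E'_\mu S'_k$ for all $k\le j$ and $\mu\in K$. If $d=1$ or $j=1$, type III does not occur.*

We use the window width and estimation rate

$$h=N^{-1/(2\beta+\ell)},\qquad r_0=h^\beta=N^{-1/(2t+2)},\qquad\text{so that}\quad Nr_0^2=h^{-\ell}.$$

The next two lemmas are standard. For the second, see Le Cam and Yang (2000).

**Lemma 2** *For each $\varepsilon>0$ there is an estimator $\hat\iota$, based on $\lfloor N/2\rfloor$ observations and taking finitely many values in $\mathcal F$, such that $\sup_\iota P_\iota(\|\hat\iota-\iota\|_\infty>N^\varepsilon r_0)$ decays faster than every power of $N$.*

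**Lemma 3** *Let two experiments on standard Borel spaces have likelihood ratios $\Lambda_u,\Lambda'_u$ with respect to probability measures $P_0,P'_0$. For every coupling of $P_0$ and $P'_0$, their Le Cam distance is at most $\sup_u\|\sqrt{\Lambda_u}-\sqrt{\Lambda'_u}\|_2$. The square of this norm is subadditive over independent products of couplings.*

Constants $C$ may change from line to line and never depend on $N$.

## 3 Critical smoothness and the Le Cam distance

For a pair of order $j<\infty$, put

$$\kappa_{\rm I}=\frac{t-(j-1)}{2(t+1)},\qquad \kappa_{\rm II}=\frac{t^2-(j-1)t-1}{2t(t+1)}<\kappa_{\rm I}.$$

The main theorem rests on two propositions, proved in Sections 4 and 5. Assumptions 1 and 2 are in force from now on.

**Proposition 1** *If the laws of $J_k$ and $J'_k$ agree on $K$, then $\Delta_N^2\le N^{1+o(1)}r_0^{2k+2}$. In particular, $\Delta_N\le N^{\kappa_{\rm I}+o(1)}$. For a pair of type II,*

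$$\Delta_N^2\le N^{1+o(1)}\,r_0^{\,2j+2/\max(t,1)}.\tag{2}$$

**Proposition 2** *Let $j<\infty$. For every $q\ge2$ and all large $N$,*

$$(1-\Delta_N)\,N^{\kappa}\le C_q\,\Delta_N^{1-1/q}\tag{3}$$

*holds with $\kappa=\kappa_{\rm II}$. For a pair of type I it also holds with $\kappa=\kappa_{\rm I}$.*

**Theorem 1** *Let the pair have order $j$.*

1. *For type I, $\Delta_N\to0$ if and only if $t<j-1$.*
2. *For type II, $\Delta_N\to0$ if and only if*
$$t<t_j:=\frac{j-1+\sqrt{(j-1)^2+4}}{2}.$$
3. *In these two cases let $\kappa$ be $\kappa_{\rm I}$ and $\kappa_{\rm II}$, respectively. If $\kappa>0$, then $\Delta_N\to1$. If $\kappa\le0$ and $\beta\le\ell/2$, then*
$$\Delta_N=N^{\kappa+o(1)}.$$
4. *For type III, equivalence holds if $t<j-1$ and fails if $t\ge t_j$.*
5. *If $j=\infty$, then $\Delta_N$ decays faster than every power of $N$.*

**Proof** We have $\kappa_{\rm I}<0$ exactly when $t<j-1$, and $\kappa_{\rm II}<0$ exactly when $t<t_j$. The right side of (2) is $N^{2\kappa_{\rm II}+o(1)}$ for $t\ge1$. For $t<1$ it is $N^{(t-j)/(t+1)+o(1)}$, which tends to zero. Proposition 1 thus gives all the upper bounds.

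Inequality (3) gives $\Delta_N\to1$ when $\kappa>0$. When $\kappa\le0$, it gives $\Delta_N\ge c_qN^{\kappa q/(q-1)}$ with $c_q>0$, for every $q\ge2$. In particular $\liminf\Delta_N>0$ when $\kappa=0$. □

Read at a fixed smoothness, the theorem describes the equivalence classes.

**Corollary 1** *Let $k=\lfloor t\rfloor$.*

1. *Suppose $t(t-k)\ge1$. For any $d$, equivalence holds if and only if the laws of $J_{k+1}$ and $J'_{k+1}$ agree on $K$.*
2. *Suppose $t(t-k)<1$, and $d=1$ or $k=0$. Equivalence holds if and only if, on $K$, the laws of $J_k$ and $J_k'$ agree and the second moments of $J_{k+1}$ and $J'_{k+1}$ agree. These conditions are necessary for every $d$.*

**Proof** Pairs with $j\ge k+2$ are equivalent, since $t<j-1$. Pairs with $j\le k$ are not, since $t(t-j+1)\ge1$. For $j=k+1$, apply Theorem 1 and Lemma 1. □

For $\beta=2$, the smoothness considered by Suzuki (2009), and $d=1$, the complete invariants begin as follows.

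| Dimension $\ell$ | Complete invariant |
|---|---|
| 1, 2, 3 | Fisher metric |
| 4, 5, 6 | law of $J_1$ and second moments of $J_2$ |
| 7 | law of $J_2$ |
| 8, 9 | law of $J_2$ and second moments of $J_3$ |
| 10, 11 | law of $J_3$ |

The later thresholds cannot be seen within exponential families.

**Corollary 2** *Let $\mathcal M$ be an exponential family with natural parameter $\mu$, and let $\beta\le\ell/2$. If $\Delta_N\to0$, then $\Delta_N=0$ for every $N$.*

**Proof** By Corollary 1, the laws of $J_1,J'_1$ and the second moments of $J_2,J'_2$ agree. Since $S_2=-g(\mu)$ is nonrandom and $\mathrm E'_\mu S'_2=-g(\mu)$, we get $S'_2=-g(\mu)$ almost surely. By continuity this holds for all $\mu\in K$ simultaneously.

Fix $\mu_0\in K$. By Taylor's formula, $p_\mu/p_{\mu_0}$ and $p'_\mu/p'_{\mu_0}$ are the same function of $\mu$ and of the score at $\mu_0$. Couple these scores to be equal and apply Lemma 3. □

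**Example 1** Let $p_\mu=\mathcal N(\gamma(\mu),I)$ for a smooth embedding $\gamma$. With $Z=X-\gamma(\mu)$,

$$\log(p_{\mu+u}/p_\mu)=Z\cdot(\gamma(\mu+u)-\gamma(\mu))-\tfrac12|\gamma(\mu+u)-\gamma(\mu)|^2.\tag{4}$$

The jets are Gaussian, so by Lemma 1 every pair of such models of finite order has type I. Two embeddings therefore give equivalent experiments exactly when the inner products of their derivatives of orders $1,\dots,\lfloor t\rfloor+1$ agree on $K$.

**Example 2** Let $K=[0,1]$. For a unit speed plane curve of constant curvature $c$, (4) gives $J_2=(Z_1,\,cZ_2-1)$ with independent standard normal $Z_1,Z_2$. Compare $c=1$ with an observed fair choice of $c\in\{0,\sqrt2\}$. The second moments agree and the fourth moments do not, so the pair has order 2 and type II. Its threshold is $t_2=(1+\sqrt5)/2$, as stated in the introduction. At $\beta=\ell/2$ its distance is $N^{-1/4+o(1)}$.

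**Example 3** Both types occur at every order $j\ge2$. Let $K=[0,1]$. For a finitely supported probability measure $\nu$ on $(0,1]$, consider the curve

$$\gamma_\nu(\mu)=\big(\sqrt{\nu\{s\}/s}\;e^{\mathrm i\sqrt s\mu}\big)_{s\in\operatorname{supp}\nu},$$

with $\mathbf C$ identified with $\mathbf R^2$. For $k,l\ge1$, the product $\gamma_\nu^{(k)}\cdot\gamma_\nu^{(l)}$ is zero when $k+l$ is odd, and is $\pm\int s^{(k+l)/2-1}\mathrm d\nu$ otherwise. By (4), the law of $J_j$ depends only on the moments of $\nu$ up to order $j-1$. The last of these enters only as the variance of $S_j$.

Choose $\nu_+$ and $\nu_-$ whose moments first differ at order $j-1$. They give a pair of order $j$ and type I. An observed fair choice between them, compared with the single curve for $(\nu_++\nu_-)/2$, gives a pair of order $j$ and type II.

## 4 Coupling of likelihoods on locally aggregated data

For type II we keep the $(j-1)$-jet of every observation unchanged, while making smoothly weighted sums of the $j$-th derivatives nearly equal. We construct this coupling first.

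### 4.1 A conditional coupling

Fix $\tau>1$ and a dimension $D$. Call $\mathcal Y\subset(\mathbf R^D)^n$ *admissible* if, for each integer $k\ge0$, there is a linear subspace $E_k$ of dimension at most $k$ such that

$$\sup_{y\in\mathcal Y}\inf_{z\in E_k}\max_i|y_i-z_i|\le(k+1)^{-1/(2\tau)}.$$

In particular, $|y_i|\le1$ on $\mathcal Y$.

Let $\mathsf W(B,B')$ be the quadratic Wasserstein distance between $\mathcal N(0,B)$ and $\mathcal N(0,B')$. For square matrices with $FF^\top=B$ and $F'F'^\top=B'$,

$$\mathsf W(B,B')=\min_{O\text{ orthogonal}}\|F-F'O\|_{\rm HS}\tag{5}$$

(Bhatia, Jain, & Lim, 2019). The following estimate is the key step. It needs no lower bound on any covariance.

**Lemma 4** *Let $A$ be a convex combination of matrices $yy^\top$, with $y$ in an admissible set. Let $v_1,\dots,v_n\in\mathbf R^D$ be independent and square integrable, and put $\Sigma=\operatorname{diag}(v_iv_i^\top)$. Then*

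$$\mathrm E\,\mathsf W^2\big(A^{1/2}\Sigma A^{1/2},\,A^{1/2}(\mathrm E\Sigma)A^{1/2}\big)\le C_\tau\,n^{1-1/\tau}\,\mathrm E\max_i|v_i|^2 .$$

**Proposition 3** *For each $\varepsilon>0$ there are $q\ge2$ and $C$, independent of $n$, with the following property. Let $(Z_i,R_i)_{i\le n}$ be independent Euclidean random vectors with $R_i\in\mathbf R^D$, $\mathrm E[R_i|Z_i]=0$ and $\mathrm E|R_i|^q\le1$. Let $(Z'_i,R'_i)_{i\le n}$ satisfy the same conditions. Suppose $Z_i$ and $Z'_i$ have the same law, and $\operatorname{Cov}R_i=\operatorname{Cov}R'_i$. Then for each admissible $\mathcal Y$ the two sequences have a coupling with $Z=Z'$ and*

$$\sup_{y\in\mathcal Y}\mathrm E\Big(\sum_iy_i\cdot(R_i-R'_i)\Big)^2\le Cn^{1-1/\tau+\varepsilon}.$$

**Proof** Over couplings with $Z=Z'$, the matrices $\mathrm E(R-R')(R-R')^\top$ form a bounded convex set. By the finite-dimensional minimax theorem, it suffices to fix $A$ as in Lemma 4 and find a coupling that bounds $\mathrm E|A^{1/2}(R-R')|^2$.

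*Embedding.* Let $l_0=\lceil\log_2n\rceil$. Given $Z_i$, draw $2^{l_0}$ conditionally independent copies of $R_i$, indexed by $\{\pm1\}^{l_0}$. Let $b$ be the largest norm among all copies for all $i$. Then $\mathrm Eb^2\le(2n^2)^{2/q}$.

Independently, take independent Brownian motions $B_i$ in $\mathbf R^D$. The successive displacements of size one of the first coordinate of $B_i$ give fair signs. Let $T_i$ be the time at which $l_0$ signs have been produced, and realize $R_i$ as the copy they select.

Let $M_{i,l}$ be the average of the copies consistent with the first $l$ signs. The increment $M_{i,l}-M_{i,l-1}$ is the $l$-th sign times a vector of norm at most $b$, determined by the copies and the earlier signs. Hence

$$R_i-M_{i,0}=\int_0^\infty v_i(s)\,e_1^\top\mathrm dB_i(s),\qquad |v_i(s)|\le b\,\mathbf 1\{s\le T_i\},$$

where the $v_i$ are predictable and independent over $i$.

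We have $\mathrm E|A^{1/2}M_0|^2\le n2^{-l_0}\le1$. The exit time $T$ of Brownian motion from $[-1,1]$ satisfies $\mathrm Ee^T<\infty$, so $\mathrm E\max_iT_i\le\log\sum_i\mathrm Ee^{T_i}\le C\log(2n)$.

*Gaussian approximation.* Put $\Gamma(s)=\operatorname{diag}(v_i(s)e_1^\top)$ and $\bar\Sigma(s)=\mathrm E\,\Gamma(s)\Gamma(s)^\top$. Choose measurably an orthogonal $O(s)$ minimizing $\|A^{1/2}\Gamma(s)-A^{1/2}\bar\Sigma(s)^{1/2}O(s)\|_{\rm HS}$, and set

$$G=\int_0^\infty\bar\Sigma(s)^{1/2}O(s)\,\mathrm dB(s).$$

By Lévy's characterization, $\int O\,\mathrm dB$ is a Brownian motion independent of $Z$. Thus $G$ is centered Gaussian and independent of $Z$, with covariance $\operatorname{Cov}(R-M_0)=(1-2^{-l_0})\operatorname{Cov}R$. Itô's isometry, (5) and Lemma 4 give

$$\mathrm E|A^{1/2}(R-M_0-G)|^2\le Cn^{1-1/\tau}\,\mathrm Eb^2\;\mathrm E\max_iT_i\le Cn^{1-1/\tau+\varepsilon}$$

when $q$ is large enough.

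The primed sequence yields a pair $(Z',G')$ with the same law as $(Z,G)$. Gluing the two constructions along this pair proves the claim. □

### 4.2 Proof of Proposition 1

The first bound is trivial for $k=0$, so let $k\ge1$. For (2), take $k=j$. Fix a small $\varepsilon>0$ and put $r=N^\varepsilon r_0$.

*Localization.* Fix a design of at most $N$ points and a center $\iota_0\in\mathcal F$. Restrict the parameter to $\|\iota-\iota_0\|_\infty\le r$. Divide the design into groups, each lying in a cube of side $h$ and having $n\le r^{-2}$ points. At most $C(h^{-\ell}+Nr^2)\le CNr^2$ groups are needed.

Consider one group, and take expectations under $\iota_0$. With $u_i=\iota(\theta_i)-\iota_0(\theta_i)$, its likelihood ratio satisfies

$$\log\Lambda=\sum_i\sum_{l=1}^k\frac{S_l(\iota_0(\theta_i);x_i)\cdot u_i^{\otimes l}}{l!}+\sum_ie_i,\qquad\|e_i\|_q\le C_qr^{k+1}.\tag{6}$$

The remainders $e_i$ are independent. Their sum has bounded mean and variance at most $Cnr^{2k+2}\le Cr^{2k}$.

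Each single likelihood ratio has mean one and is within $C_qr$ of one in every $L^q$. A second order expansion of $y\mapsto y^q$ therefore gives $\mathrm E\Lambda^q\le(1+C_qr^2)^n\le C'_q$ for $q\ge2$.

*Equal $k$-jets.* Couple the observations so that their $k$-jets coincide. Then

$$\log\Lambda-\log\Lambda'=W+c,\qquad\mathrm EW=0,\qquad|c|+\|W\|_4\le C,\tag{7}$$

where $c$ is nonrandom and $\mathrm EW^2\le Cr^{2k}$.

*Type II.* At observation $i$, let $Z_i=J_{j-1}$, $R_i=S_j-\mathrm E[S_j|J_{j-1}]$ and $y_i=u_i^{\otimes j}/j!$. The definition of type II gives $\operatorname{Cov}R_i=\operatorname{Cov}R'_i$.

For each integer $\nu\ge1$, the group is covered by $C\nu^\ell$ cubes of side $h/\nu$. On each cube, a Taylor polynomial approximates $u_i$ within $Cr\nu^{-\beta}$. Since $|u_i|\le r$, its $j$-th tensor power approximates $u_i^{\otimes j}$ within $Cr^j\nu^{-\beta}$. These approximants lie in a linear space of dimension at most $C\nu^\ell$ that does not depend on $\iota$. As $\beta/\ell=1/(2t)$, the vectors $y/(Cr^j)$ form an admissible set for $\tau=\max(t,1)+\varepsilon$.

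Apply Proposition 3 after rescaling $R_i,R'_i$ by a constant. Extend the coupling from the jets to the observations by conditional distributions. In the difference of the two expansions (6), the terms with $l<j$ and the conditional means of $S_j$ cancel. Thus (7) holds again, now with

$$\mathrm EW^2\le Cr^{2j-2+2/\tau-2\varepsilon}.$$

The fourth moment bound in (7) follows from $\sum_i|y_i|^2\le1$.

*Hellinger distance.* Both $\sqrt\Lambda$ and $\sqrt{\Lambda'}$ have norm one, so $|1-e^{c/2}|\le\|\sqrt\Lambda-e^{c/2}\sqrt{\Lambda'}\|_2$. Therefore

$$\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2\le4\|\sqrt\Lambda-e^{c/2}\sqrt{\Lambda'}\|_2^2\le\mathrm E[(\Lambda+e^c\Lambda')W^2]\le CN^\varepsilon\mathrm EW^2+C_aN^{-a}$$

for every $a>0$. The last step splits the expectation at $\Lambda+\Lambda'=N^\varepsilon$ and uses the moment bounds above.

Now sum over the groups and apply Lemma 3. The squared local distance is at most $CN^{1+\varepsilon}r^{2k+2}$ in the first case and $CN^{1+\varepsilon}r^{2j+2/\tau-2\varepsilon}$ in the second. Both bounds are uniform in the center and the design.

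*Globalization.* Split the sample in two. Compute the estimator of Lemma 2 from the first half, and convert the second half with the local kernel centered there. Then compute the estimator of the other model from the converted half, and use it to convert the first half. The total error is at most twice the local error plus the two failure probabilities. The same construction works in the reverse direction.

Only finitely many local kernels are needed, so no measurability issue arises. Indeed, the estimators have finite range, and rounding the design to a fine finite grid changes the conditional laws arbitrarily little, uniformly on $\mathcal F$. Since $\varepsilon$ is arbitrary, the proposition follows. □

## 5 Detection of the jets through posterior distributions

We prove Proposition 2 by two constructions. Construction I applies to type I and gives $\kappa_{\rm I}$. Construction II applies to every type and gives $\kappa_{\rm II}$. By continuity, choose $\mu_0\in\operatorname{int}K$ at which the second moments (in I) or the laws (in II) of the $j$-jets differ.

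### 5.1 Priors with one and two scales

Let $\mathcal A\subset\mathbf R^d$ be a finite set that contains $0$ and determines polynomials of degree at most $j+1$. Choose linear maps $\mathsf D_k$ on functions on $\mathcal A$ such that $\mathsf D_kf=\nabla^kf(0)$ for all such polynomials $f$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$.

Fix an interior point $\theta_*$ of $\Theta$ and a small neighborhood $\mathcal O$ of it, with closure away from the boundary and with $\pi$-mass at most $1/2$. Take $M\asymp h^{-\ell}$ disjoint Euclidean balls of radius $2h$, called *cells*, with centers $z_c\in\Theta$ and with traces on $\Theta$ inside $\mathcal O$.

In construction II, also put $h_1=N^{-1/\ell}$. Within distance $h$ of each $z_c$, place the same number $\asymp Nh^\ell$ of disjoint *small balls* of radius $2h_1$, with centers $z_b\in\Theta$.

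With $r=c_0h^\beta$ and $\delta=c_0h_1^\beta$, the prior is

$$\iota(\theta)=\mu_0+r\sum_ca_c\,\varphi\Big(\frac{\|\theta-z_c\|}h\Big)+\delta\sum_b\sigma_b\,\varphi\Big(\frac{\|\theta-z_b\|}{h_1}\Big).$$

The labels $a_c\in\mathcal A$ and $\sigma_b\in\{\pm1\}^d$ are independent and uniform. The last sum is absent in I. For a small constant $c_0>0$ and large $N$, all these maps lie in $\mathcal F$.

A *unit* $b$ is a cell in I and a small ball in II. Let $a_b$ be the label of its cell, and define

$$\rho_b(a)=\Pr(a_b=a\mid\text{data}),\qquad\xi_b(a)=\delta^{-1}\mathrm E[\sigma_b\mid a_b=a,\text{data}].$$

We use the following posterior vectors and noise levels:

$$\begin{aligned}\text{I:}\quad&V_b=(\rho_b(a))_{a\in\mathcal A},&&\epsilon_N=M^{-1/2};\\ \text{II:}\quad&V_b=(\rho_b(a),\,\rho_b(a)\xi_b(a))_{a\in\mathcal A},&&\epsilon_N=(N\delta^2)^{-1/2}.\end{aligned}$$

Since $M\asymp Nr^2$, in both cases $M^{-1/2}\le C\epsilon_N$. Direct calculation gives

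$$r^{j-1}/\epsilon_N\asymp N^{\kappa_{\rm I}}\ \text{ in I},\qquad r^{j-1}/\epsilon_N\asymp N^{\kappa_{\rm II}}\ \text{ in II}.\tag{8}$$

Let $H(x)$ be the supremum of $|S_1(\mu;x)|$ over a small neighborhood of $\mu_0$. As a function of $\sigma_b$, the log-likelihood oscillates by at most $C\delta\sum_{\theta_n\in b}H(x_n)$. The number of observations in a small ball is binomial with bounded mean. Hence

$$\max_a|\xi_b(a)|\le C\sum_{\theta_n\in b}H(x_n),\qquad\big\|\max_a|\xi_b(a)|\big\|_q\le C_q.\tag{9}$$

**Lemma 5** *Let $\Phi_b$ be convex functions whose Lipschitz constants and values at zero are bounded uniformly in $b$ and $N$. For every $q\ge2$,*

$$(1-\Delta_N)\,\Big|\operatorname{avg}_b\big(\mathrm E\Phi_b(V_b)-\mathrm E'\Phi_b(V'_b)\big)\Big|\le C_q\,\epsilon_N\,\Delta_N^{1-1/q}.$$

By (8), it remains to find such functions with a gap of order $r^{j-1}$.

### 5.2 Extraction of the jets

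Let $\Omega$ be the open set of vectors whose coordinates $\rho(a)$ are all positive. Given $a_b=0$, the vectors $V_b$ are tight in $\Omega$, uniformly in $b$ and large $N$. To see this, note that by convexity the Kullback–Leibler divergence between the data laws given $a_b=0$ and given $a_b=a$ is at most $CNh^\ell r^2\le C$. So $\log(\rho_b(a)/\rho_b(0))$ is bounded in $L^1$. The remaining coordinates are controlled by (9). The same holds for $V'_b$.

We now construct smooth functions $f_b$ on $\Omega$, common to both models, with two properties.

**(a)** Their $C^2$ norms on each compact subset of $\Omega$ are bounded uniformly in $b$ and $N$.

**(b)** Along any sequence of units whose centers tend to $\theta$, the laws of $f_b(V_b)/r^{j-1}$ and $f_b(V'_b)/r^{j-1}$ given $a_b=0$ tend to limits $\nu_\theta$ and $\nu'_\theta$. These limits are weakly continuous in $\theta$, do not depend on $\mathcal O$, and satisfy $\nu_{\theta_*}\ne\nu'_{\theta_*}$.

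Below, $\varphi_n$ is the value at $\theta_n$ of the bump function of the unit $b$.

*Construction I.* Here

$$\log\frac{\rho_b(a)}{\rho_b(0)}=\sum_n\log\frac{p(x_n|\mu_0+r\varphi_na)}{p(x_n|\mu_0)}.$$

Expand to order $j+1$. Given $a_b=0$, the remainder is $O_p(Nh^\ell r^{j+2})=O_p(r^j)$. Thus, for $1\le k\le j$,

$$\mathsf D_k\log\frac{\rho_b(\cdot)}{\rho_b(0)}=r^k\sum_n\varphi_n^kS_k(\mu_0;x_n)+O_p(r^j).$$

Let $e_{b,k}$ be the mean of the first term on the right. By Lemma 1 it is the same in both models. Moreover $e_{b,1}=0$ and $|e_{b,k}|\le Cr^{k-2}$. For fixed tensors $w=(w_1,\dots,w_j)$, set

$$f_b=\sum_{k=1}^jr^{j-k}\,w_k\cdot\Big(\mathsf D_k\log\frac{\rho(\cdot)}{\rho(0)}-e_{b,k}\Big).$$

This satisfies (a). By Lyapunov's central limit theorem, $\nu_\theta$ is centered normal with variance

$$c_0^2\,\pi(\theta)\sum_{k,l\le j}\Big(\int_{\mathbf R^\ell}\varphi(|y|)^{k+l}\mathrm dy\Big)\,\mathrm E_{\mu_0}[(w_k\cdot S_k)(w_l\cdot S_l)].$$

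The integrals are positive, so the quadratic forms of the two models differ. A suitable $w$ gives (b).

*Construction II.* The coarse bump equals one on the small ball $b$. Hence $\xi_b(a)=\delta^{-1}F(\mu_0+ra,\delta)$, where

$$F(\mu,\delta)=\frac{\sum_\sigma\sigma\prod_{\theta_n\in b}p(x_n|\mu+\delta\varphi_n\sigma)}{\sum_\sigma\prod_{\theta_n\in b}p(x_n|\mu+\delta\varphi_n\sigma)} .$$

This function is smooth, with $F(\mu,0)=0$ and $\partial_\delta F(\mu,0)=\sum_n\varphi_nS_1(\mu;x_n)$. For any fixed finite list of responses, $\delta^{-1}F$ therefore converges to this sum together with all its $\mu$-derivatives. The convergence is locally uniform in $\mu$ and uniform in the weights $\varphi_n\in[0,1]$. Taylor's formula then gives

$$r^{1-k}\,\mathsf D_{k-1}\xi_b-\sum_n\varphi_nS_k(\mu_0;x_n)\to0\qquad(1\le k\le j).\tag{10}$$

The number of points in $b$ is tight. Given the design points in $b$, their responses approach independent draws from $p_{\mu_0}$ in total variation. So (10) holds in probability.

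On $\Omega$, $\xi(a)$ is a ratio of coordinates. Set

$$f_b=\sum_{k=1}^jr^{j-k}\,w_k\cdot\mathsf D_{k-1}\xi ,$$

which satisfies (a). The design rescaled by $h_1$ converges locally to a Poisson process of intensity $\pi(\theta)$ on $\mathbf R^\ell$. Thus $\nu_\theta$ is compound Poisson, with characteristic exponent

$$s\mapsto\pi(\theta)\int_{\mathbf R^\ell}\big(\mathrm E_{\mu_0}e^{\mathrm is\varphi(|y|)\,w\cdot J_j}-1\big)\mathrm dy .$$

Choose $w$ at which the characteristic functions of $J_j$ and $J'_j$ differ. Then choose $\varphi$, before fixing $c_0$, so close to the indicator of $[0,1]$ that the two exponents differ at $s=1$. A nonvanishing characteristic function has a unique continuous logarithm vanishing at zero, so (b) follows.

### 5.3 Proof of Proposition 2

The bounded functions $\psi(y)=|y-s_1|-|y-s_2|$ determine a probability law. Choose one with $\int\psi\,\mathrm d(\nu_{\theta_*}-\nu'_{\theta_*})=3\gamma>0$. Shrink $\mathcal O$ so that the corresponding difference is at least $2\gamma$ throughout its closure.

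By (b) and tightness, there is a smooth $\chi:\Omega\to[0,1]$ with compact support such that, for large $N$ and every $b$,

$$\mathrm E\big[\chi(V_b)\,\psi(f_b(V_b)/r^{j-1})\,\big|\,a_b=0\big]\tag{11}$$

exceeds its primed counterpart by at least $\gamma$. For $i=1,2$ define

$$F_{b,i}=|\mathcal A|\,\rho(0)\,\chi\,\big|f_b-s_ir^{j-1}\big|,$$

extended by zero outside $\Omega$. Weighting by $|\mathcal A|\rho_b(0)$ is the same as conditioning on $a_b=0$. Hence $\mathrm E(F_{b,1}-F_{b,2})(V_b)$ equals $r^{j-1}$ times (11), and likewise in the primed model.

By (a), $F_{b,i}$ is the maximum of two smooth functions with uniformly bounded $C^2$ norms and a fixed compact support. Consequently, for a large constant $C_1$, the functions

$$\Phi_{b,i}(v)=F_{b,i}(v)+C_1\sqrt{1+|v|^2}$$

are convex and satisfy the conditions of Lemma 5. Since $\Phi_{b,1}-\Phi_{b,2}=F_{b,1}-F_{b,2}$, one of the two families has a gap of at least $\gamma r^{j-1}/2$ in absolute value. Lemma 5 and (8) give (3). □

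## 6 Conclusion and discussion

The geometry of the model determines the regression experiment at low smoothness as well, but more of the geometry is needed as the smoothness decreases. The two families of thresholds have different causes. Second moments of $J_j$ are detected by aggregating data over windows of width $h$, once $Nr^{2j}\gtrsim1$. The law of $J_j$ is detected when variation of size $\delta$ at single observations interacts with the uncertainty $r$ left after aggregation, once $N\delta^2r^{2j-2}\gtrsim1$. The second condition mixes the exponents $\beta/\ell$ and $\beta/(2\beta+\ell)$, which is why its threshold solves a quadratic equation.

Two questions remain open. First, type III requires $d\ge2$, $j\ge2$ and agreement of all second moments of $J_j$. For such pairs we have not decided equivalence when $j-1\le t<t_j$, an interval of length less than $1/(j-1)$. Second, the factor $N^{o(1)}$ in Theorem 1 is not determined.

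## A Proof of Lemmas

**Proof of Lemma 1** We have $\mathrm E_\mu S_1=0$ and $\mathrm E_\mu S_k=\nabla\mathrm E_\mu S_{k-1}-\mathrm E_\mu[S_{k-1}\otimes S_1]$. This proves the first assertion and settles $j=1$.

Let $d=1$ and $j\ge2$. For $\zeta\in C_c^\infty(\mathbf R^{j-1})$, put $f(z)=\int_{-\infty}^{z_{j-1}}\zeta(z_1,\dots,z_{j-2},y)\,\mathrm dy$. Then

$$\frac{\mathrm d}{\mathrm d\mu}\mathrm E_\mu f(J_{j-1})=\mathrm E_\mu\Big[f(J_{j-1})S_1+\sum_{k=1}^{j-2}\partial_kf(J_{j-1})S_{k+1}\Big]+\mathrm E_\mu[\zeta(J_{j-1})S_j].$$

All terms but the last are determined by the laws of $J_{j-1}$ on $K$. So the last term agrees in the two models on $\operatorname{int}K$, and on $K$ by continuity. As $\zeta$ is arbitrary, the conditional means agree. □

**Proof of Lemma 2** There is a bounded vector statistic $T$ such that $\vartheta(\mu)=\mathrm E_\mu T$ satisfies $|\vartheta(\mu)-\vartheta(\tilde\mu)|\ge c|\mu-\tilde\mu|$ on $K$. Indeed, by compactness finitely many statistics $\operatorname{sign}(v\cdot S_1(\mu;x))$ make the differential of $\vartheta$ injective on $K$. This handles nearby pairs. Finitely many indicators separate the remaining pairs.

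Cover $\Theta$ by finitely many smoothly embedded closed cubes. In each chart, $\vartheta\circ\iota$ is uniformly $\beta$-Hölder and the design density is bounded above and below. On subcubes of side $\asymp h$, fit polynomials of degree $\lceil\beta\rceil-1$ to the $T(x_n)$ by least squares.

Since $Nh^\ell$ is a positive power of $N$, Bernstein's inequality shows that all rescaled design matrices are uniformly well conditioned. Hoeffding's inequality then bounds the uniform error by $Ch^\beta+N^{\varepsilon/2}(Nh^\ell)^{-1/2}$. Both statements fail with probability smaller than every power of $N$. Finally, choose $\hat\iota$ from a finite $r_0$-net of $\mathcal F$ so that $\vartheta\circ\hat\iota$ is uniformly closest to the fits. □

**Proof of Lemma 3** Use the conditional law of $X'$ given $X$ as the kernel. Its error on an event $B$ is $|\mathrm E(\Lambda_u-\Lambda'_u)\mathbf 1_B(X')|\le\frac12\mathrm E|\Lambda_u-\Lambda'_u|$. The Cauchy–Schwarz inequality gives the bound, and the other direction is symmetric. Subadditivity follows because $\mathrm E\sqrt{\Lambda_u\Lambda'_u}$ is multiplicative. □

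**Proof of Lemma 4** *A matrix inequality.* For positive semidefinite $B,B'$, put $Q=B+B'$ and $H=B-B'$. We claim that

$$\mathsf W^2(B,B')\le4I,\qquad I:=\int_0^\infty\|e^{-sQ/2}He^{-sQ/2}\|_{\rm HS}^2\,\mathrm ds.\tag{12}$$

Work on the range of $Q$, and write $\mathcal L_BX=BX+XB$. Then $I=\langle H,\mathcal L_Q^{-1}H\rangle$. For $0<\lambda<1$, let $B_\lambda=B'+\lambda H$ and $X_\lambda=\mathcal L_{B_\lambda}^{-1}H$. The flow $\dot y=X_\lambda y$ transports the laws $\mathcal N(0,B_\lambda)$. Because $B_\lambda\succeq\min(\lambda,1-\lambda)Q$, its mean squared speed is

$$\operatorname{tr}(X_\lambda B_\lambda X_\lambda)=\tfrac12\langle H,\mathcal L_{B_\lambda}^{-1}H\rangle\le\frac I{2\min(\lambda,1-\lambda)}.$$

Integrating the square root over $\lambda$ gives (12).

*Symmetrization.* The quantity $\mathsf W^2(B,B')$ is the minimum of $\mathrm E|Y-Y'|^2$ over all pairs with second moment matrices $B$ and $B'$. It is therefore jointly convex. By Jensen's inequality we may replace $\mathrm E\Sigma$ by an independent copy of $\Sigma$, built from vectors $v_{n+1},\dots,v_{2n}$.

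Regard $v_i$ and $v_{n+i}$ as elements of the $i$-th block of $(\mathbf R^D)^n$, and put $c_\alpha=A^{1/2}v_\alpha$. In (12) we then have

$$Q=\sum_{\alpha\le2n}c_\alpha c_\alpha^\top,\qquad H=\sum_{i\le n}(c_ic_i^\top-c_{n+i}c_{n+i}^\top).$$

Exchanging $v_i$ and $v_{n+i}$ preserves the joint law and $Q$, and reverses the sign of the $i$-th term of $H$. The cross terms in $\mathrm EI$ therefore vanish. Using $\|aa^\top-bb^\top\|_{\rm HS}^2\le|a|^4+|b|^4$ and $e^{-sQ}\preceq(1+sQ)^{-1}$, we obtain

$$\mathrm EI\le\mathrm E\int_0^\infty\sum_\alpha\omega_\alpha(s)^2\,\mathrm ds,\qquad\omega_\alpha(s):=c_\alpha^\top(1+sQ)^{-1}c_\alpha\le\frac1s .$$

*A deterministic bound.* The last integral is homogeneous of degree two in the $v_\alpha$. It suffices to bound it by $Cn^{1-1/\tau}$ when $\max_\alpha|v_\alpha|\le1$.

Take any set $\mathcal I$ of $l$ indices, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of $(c_\alpha)_{\alpha\in\mathcal I}$. This matrix is an average of matrices $zz^\top$ with $z=(y\cdot v_\alpha)_{\alpha\in\mathcal I}$. By admissibility, each such $z$ has squared distance at most $l(k+1)^{-1/\tau}$ from one fixed subspace of dimension at most $k$. Hence $\sum_{i>k}\lambda_i\le l(k+1)^{-1/\tau}$. Since $Q\succeq\sum_{\alpha\in\mathcal I}c_\alpha c_\alpha^\top$,

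$$\sum_{\alpha\in\mathcal I}\omega_\alpha(s)\le\sum_i\frac{\lambda_i}{1+s\lambda_i}\le\frac ks+l(k+1)^{-1/\tau}.$$

Apply this to the $l$ largest values of $\omega_\alpha(s)$, with $k=\lfloor(sl)^{\tau/(\tau+1)}\rfloor$. The $l$-th largest value is then at most

$$\min\{2(sl)^{-1/(\tau+1)},\,1/s\}.$$

Split the integral at $s=l^{1/\tau}$. Because $\tau>1$, the square of this bound has integral at most $C_\tau l^{-1/\tau}$. Summing over $l\le2n$ completes the proof. □

**Proof of Lemma 5** Write $V_b=\mathrm E[\zeta_b|\text{data}]$, where

$$\zeta_b=(\mathbf 1\{a_b=a\})_a\ \text{ in I},\qquad\zeta_b=(\mathbf 1\{a_b=a\},\,\mathbf 1\{a_b=a\}\sigma_b/\delta)_a\ \text{ in II}.$$

Consider the following decision problem. One chooses affine functions $\lambda_b\le\Phi_b$ and receives the payoff $T=\operatorname{avg}_b\lambda_b(\zeta_b)$. The slopes $w_b$ of the $\lambda_b$ are bounded by the Lipschitz constants. Every randomized rule satisfies

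$$T\le\tilde T:=\operatorname{avg}_b\Phi_b(V_b)+\operatorname{avg}_bw_b\cdot(\zeta_b-V_b),$$

with equality if $\lambda_b$ supports $\Phi_b$ at $V_b$. Also $\mathrm E\tilde T=\operatorname{avg}_b\mathrm E\Phi_b(V_b)$. We claim that, for every rule and in either model,

$$\|\tilde T-\mathrm E\tilde T\|_q\le C_q\epsilon_N.\tag{13}$$

We use the Marcinkiewicz–Zygmund bound $\|\sum Y_i\|_q^2\le C_q\sum\|Y_i\|_q^2$, valid for variables that are independent and centered conditionally on some σ-field.

*The second average.* In II, write $w_b=(w_b^1(a),w_b^2(a))_a$. Then $w_b\cdot(\zeta_b-V_b)$ equals

$$w_b^2(a_b)\cdot\Big(\frac{\sigma_b}\delta-\xi_b(a_b)\Big)+\sum_a\big(\mathbf 1\{a_b=a\}-\rho_b(a)\big)\big(w_b^1(a)+w_b^2(a)\cdot\xi_b(a)\big).$$

In I, set $w_b^2=0$.

Given the data, the decision and all the $a_c$, the first terms are independent, centered and bounded by $C/\delta$. There are $\asymp N$ of them, so their average has norm at most $C_q(N\delta^2)^{-1/2}$.

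Given the data and the decision, the cell averages of the second terms are independent and centered. By (9) they are bounded in $L^q$. They therefore contribute at most $C_qM^{-1/2}$.

*The first average.* Each $V_b$ is a function of the observations in its cell. If the sample size were $\mathrm{Poi}(N)$, the cells would be independent and (9) would still hold. The first average would then be within $C_qM^{-1/2}$ of a constant in $L^q$.

Let $\pi_0\le1/2$ be the total mass of the cells. The actual law of the observations in the cells has, at a configuration of $n$ points, the density

$$\frac{\Pr(\mathrm{Poi}(N(1-\pi_0))=N-n)}{\Pr(\mathrm{Poi}(N)=N)}\le C$$

with respect to its Poissonized version. The bound thus transfers to the fixed sample size, which proves (13).

*Comparison.* By symmetry, assume $\gamma_N:=\operatorname{avg}_b(\mathrm E'\Phi_b(V'_b)-\mathrm E\Phi_b(V_b))\ge0$. Use a supporting rule in the primed experiment, so that $T'=\tilde T'$. For any $\eta>\Delta_N$, a Markov kernel turns it into a rule in the unprimed experiment whose payoff $T$ has law within $\eta$ of that of $T'$.

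We can therefore couple the two problems so that $\tilde T\ge T=T'$ on an event $E$ of probability at least $1-\eta$. The centered variable $Y=(\tilde T-\mathrm E\tilde T)-(T'-\mathrm ET')$ is at least $\gamma_N$ on $E$. By Hölder's inequality and (13),

$$\gamma_N(1-\eta)\le\mathrm E[Y\mathbf 1_E]=-\mathrm E[Y\mathbf 1_{E^c}]\le C_q\,\epsilon_N\,\eta^{1-1/q}.$$

Letting $\eta\downarrow\Delta_N$ proves the lemma. □
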